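# The Exact Cost of Omitting Factor Augmentation in Sparse Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor augmented quantile regression is usually compared with a direct method, which applies $\ell_1$-penalized quantile regression to the observed covariates. We determine how well the direct method predicts when the factor augmented model is true. Suppose there are $n$ observations, $d\ge n^{1/2+c}$ covariates, independent idiosyncratic components and uniform loadings. The smallest excess check loss over all penalty levels is then asymptotic to
$$\|\varphi\|_\infty\sqrt{\frac{\tau(1-\tau)}{n\log(d^2/n)}},$$
where $\tau$ is the quantile level and $\varphi$ is the extra contribution of the factors. This value does not depend on the scale, the tails or the heteroscedasticity of the noise. It is attained by the usual penalty level, and it is a lower bound for all loadings in the same cube. Over a polynomially wide range of penalties, we also find the asymptotic number of false positives, which has order $\sqrt{n\log n}$, and show that their magnitudes follow an exponential law.

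## 1 Introduction

Large economic and biological datasets often combine strongly correlated covariates, a heavy-tailed response, and a mixture of sparse and dense effects. A natural analysis first extracts common factors and then fits a robust sparse regression. Practitioners often omit the first step, so it is useful to know what the omission costs.

There are two main ways to treat such data. The first adds estimated factors to a sparse regression (Kneip and Sarda, 2011; Fan, Ke and Wang, 2020; Fan, Lou and Yu, 2024). For fixed sparsity, its squared prediction error has order $1/n+1/d$ up to logarithms. The second applies the lasso to the observed covariates. The best linear predictor is then a sparse vector plus a dense one (Ćevid et al., 2020), and the standard guarantee is the slow rate $\sqrt{\log d/n}$. Bunea et al. (2022) and Bratsberg et al. (2025) discuss the predictive performance of the lasso in latent factor models.

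Less is known about the actual size of this error. Dalalyan et al. (2017) and Zhang et al. (2017) constructed special designs on which no tuning of the lasso improves on $n^{-1/2}$. Van de Geer (2018) proved tight bounds under sparsity and asked what happens without it, and Lecué and Shang (2026) obtain sharp rates for the least squares lasso beyond exact sparsity. Exact risk formulas are available for well-conditioned Gaussian designs with $d\asymp n$ (Bayati and Montanari, 2012; Celentano et al., 2023), a setting that excludes pervasive factors.

Recently, Wei, Tang, Guo, Hao and Shi (2025) introduced factor augmented quantile regression (FAQR) and used direct quantile regression as a benchmark. In their simulations the benchmark has a large $\ell_1$ error. Under $t_2$ noise, its false positive rate rises from 0.02 to 0.10 as $n$ grows from 200 to 1000. Yet on macroeconomic data it predicts almost as well as FAQR. We ask: *how well does this benchmark predict under the FAQR model, and can a better penalty level repair it?*

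Our contributions are the following.

1. **A lower bound for every penalty.** No choice of the penalty, even one that uses the true parameters, gives an excess risk asymptotically below the value in the abstract.
2. **Exact asymptotics along the path.** In the simulation design of Wei et al., we find the excess risk, the estimation errors, and the number and distribution of the false coefficients. The lower bound is attained, and the slow rate overstates the risk by a factor of order $\log n$.
3. **Arbitrary heteroscedasticity.** The noise density may depend on all factors and idiosyncratic components. It disappears from the limiting risk.

Section 2 describes the model and the estimator. Section 3 states the asymptotic results, Section 4 treats the choice of penalty, and Section 5 is a discussion. The proofs are in the Supplementary Materials.

**Notation.** We write $\|\cdot\|_q$ for the $\ell_q$ norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The vector $v_A$ agrees with $v$ on $A$ and vanishes elsewhere, and $\|v\|_{(m)}=\max_{|A|\le m}\|v_A\|_2$. The standard normal survival function is $\bar\Phi$. The symbols $\lesssim$ and $\asymp$ hide positive constants, and $c,C$ may change from line to line. "With high probability" means with probability tending to one.

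## 2 Direct Estimation in the Factor Augmented Quantile Model

### 2.1 The Model

Fix $\tau\in(0,1)$. Given a loading matrix $B\in\mathbb R^{d\times M}$ with rows $b_j^\top$, we observe $n$ independent copies of $(X,Y)$, where
$$X=Bf+u,\qquad Y=f^\top\varphi+X^\top\beta^*+\varepsilon,\qquad \mathbb P(\varepsilon\le0\mid f,u)=\tau .$$
This is the FAQR model, whose factor coefficient is $\gamma^*=\varphi+B^\top\beta^*$. Put $Z=(u^\top,f^\top)^\top$. Let $S$ be the support of $\beta^*$, let $S^c=\{1,\dots,d\}\setminus S$, and let $s=\max(|S|,1)$.

### 2.2 Estimation and Prediction Risk

Let $\rho_\tau(t)=t\{\tau-\mathbb I(t<0)\}$. For a kernel $K$ and a bandwidth $h\ge0$, the smoothed loss is $\ell_h(t)=\int\rho_\tau(t+hv)K(v)\,dv$ (Tan et al., 2022). The *direct estimator* is any
$$\widehat\beta_\lambda\in\operatorname*{argmin}_{\beta\in\mathbb R^d}\Big\{\frac1n\sum_{i=1}^n\ell_h(Y_i-X_i^\top\beta)+\lambda\|\beta\|_1\Big\},\qquad\lambda>0 .$$
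All our statements hold simultaneously for all minimizers. The excess risk on a new observation and the number of false positives are
$$R(\beta)=\mathbb E\{\rho_\tau(Y-X^\top\beta)-\rho_\tau(\varepsilon)\mid B\},\qquad N_\lambda=\#\{j\in S^c:\widehat\beta_{\lambda,j}\ne0\}.$$

## 3 Asymptotic Properties

We use the following assumptions.

**Assumption 1 (Factor model).** The number $M$ and the vector $\varphi\ne0$ are fixed, and $b_j\in[-1,1]^M$. The coordinates of $Z$ are independent, with mean zero, variance one and uniformly bounded sub-Gaussian norms. The $u_j$ have a common density.

**Assumption 2 (Dimension and sparsity).** For constants $c_0,C_0>0$, we have $n^{1/2+c_0}\le d\le n^{C_0}$ and $s\le n^{1/3}$.

**Assumption 3 (Kernel and noise density).** The kernel is a fixed symmetric density with finite variance, and $0\le h\le n^{-1/6}$ is deterministic. The conditional density $g(\cdot\mid Z)$ of $\varepsilon$ is uniformly bounded and uniformly Lipschitz, and $g(0\mid Z)\ge\underline g>0$.

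**Assumption 4 (Uniform loadings).** The $b_j$, $j\in S^c$, are independent and uniform on $[-1,1]^M$, and are independent of $Z_1,\dots,Z_n$. Exactly one coordinate of $\varphi$ attains $\|\varphi\|_\infty$.

Assumptions 1 and 4 hold almost surely in the simulation design of Wei et al., conditionally on the rows indexed by $S$. The density conditions are theirs, and no moment of $\varepsilon$ is required. The bandwidth range includes $h=0$ and $h\asymp(\log d/n)^{1/4}$. The restriction to $d\gg\sqrt n$ is natural, because every linear predictor has excess risk at least of order $1/d$.

Define
$$a=\sqrt{\frac{\tau(1-\tau)}n},\qquad g_0=\mathbb E\,g(0\mid Z),\qquad t_*=\sqrt{\log\frac{d^2}n},\qquad t_\lambda=\sqrt{2\log\frac d{n\lambda}} .$$

**Theorem 1.** *Under Assumptions 1–3,*
$$\inf_{\lambda>0}R(\widehat\beta_\lambda)\ge\{1-o_{\mathbb P}(1)\}\frac{a\|\varphi\|_\infty}{t_*}.$$

**Theorem 2.** *Let Assumptions 1–4 hold and fix $\eta>0$. Uniformly over*
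$$(1+\eta)\,a\,t_*\le\lambda\le n^{-\eta}\min\{(s^2n)^{-1/4},\,d/n\},\tag{1}$$
*the following relations hold, where $\sim$ means that the ratio tends to one in probability:*
$$R(\widehat\beta_\lambda)\sim\frac{a\|\varphi\|_\infty}{t_\lambda},\qquad N_\lambda\sim\frac{g_0t_\lambda\|\varphi\|_\infty}{a},$$
$$\|\widehat\beta_\lambda-\beta^*\|_1\sim\|\varphi\|_\infty,\qquad\|\widehat\beta_\lambda-\beta^*\|_2^2\sim\frac{2a\|\varphi\|_\infty}{g_0t_\lambda}.$$
*Moreover, uniformly over (1) and $v\ge0$,*
$$\frac1{N_\lambda}\#\Big\{j\in S^c:|\widehat\beta_{\lambda,j}|>\frac{va}{g_0t_\lambda}\Big\}=e^{-v}+o_{\mathbb P}(1).$$

**Remark 3.1** (Intuition). To imitate $f^\top\varphi$, the estimator must place $\ell_1$ mass at least $\|\varphi\|_\infty$ on irrelevant covariates. Many allocations have almost this minimal mass, so the penalty barely distinguishes them. The choice is made by the noise scores, which have scale $a$. The selected coefficients are overshoots of nearly Gaussian variables above a high level, and are therefore nearly exponential. That level adjusts itself to produce the required mass, which cancels most of the effect of $\lambda$.

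**Remark 3.2** (Role of the noise). The squared error is proportional to $1/g_0$, while the curvature of the check loss is $g_0$. The two cancel in $R$. Less noise therefore gives no first-order gain in excess risk, and it gives more false positives.

**Remark 3.3** (Related ideas). Describing the lasso through soft thresholding of a Gaussian vector is familiar from Bayati and Montanari (2012). The level $t_*$ is, to first order, the minimax threshold for $\ell_1$ balls of Donoho and Johnstone (1994). It multiplies their worst-case risk, whereas it divides the risk here. A related self-regularizing effect of a common component was studied for nonnegative least squares by Slawski and Hein (2013).

## 4 Choice of the Penalty Level

The pivotal rule of Belloni and Chernozhukov (2011) takes $\lambda$ slightly above the largest noise score, which here is about $a\sqrt{2\log d}$. Such values satisfy (1) for small $\eta$, and they have $t_\lambda/t_*\to1$. Theorems 1 and 2 therefore give the following.

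**Corollary 1.** *Let Assumptions 1–4 hold. Suppose that a possibly data-dependent $\widehat\lambda$ satisfies $a\sqrt{2\log d}\le\widehat\lambda\le n^{-1/2+o(1)}$ with high probability. Then*
$$R(\widehat\beta_{\widehat\lambda})\sim\inf_{\lambda>0}R(\widehat\beta_\lambda)\sim\|\varphi\|_\infty\sqrt{\frac{\tau(1-\tau)}{n\log(d^2/n)}} .$$

At the median, the excess mean absolute prediction error is thus asymptotic to $\|\varphi\|_\infty/\sqrt{n\log(d^2/n)}$. It tends to zero, but it exceeds $1/n+1/d$ by a power of $n$.

Raising the penalty does little to the number of false positives. For example, take $d=n$ and fixed $s$. Moving from the pivotal level to $\lambda=n^{-0.3}$ multiplies the penalty by almost $n^{0.2}$, but it multiplies $N_\lambda$ by only $\sqrt{0.6}$.

The next result shows that, for bounded $s$, both ends of the range (1) are sharp.

**Theorem 3.** *Let Assumptions 1–4 hold and fix $\eta\in(0,1)$. With high probability, $R(\widehat\beta_\lambda)\gtrsim(\log n)^2/\sqrt n$ simultaneously for all*
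$$0<\lambda\le(1-\eta)\,a\,t_*\qquad\text{and all}\qquad\lambda\ge n^{\eta}\min(n^{-1/4},d/n).$$

## 5 Discussion

Direct quantile regression reconstructs the factor contribution from about $\sqrt{n\log n}$ falsely selected covariates. This reconciles consistent prediction with an $\ell_1$ error that does not vanish and a growing number of false positives. Tuning cannot close the gap to the factor augmented rate.

The limits involve Gaussian extremes and are likely to be approached slowly, so we claim no numerical agreement with simulations at moderate $n$. We have treated independent idiosyncratic components and an unweighted penalty. Correlated components, and the standardized penalty that Wei et al. use for FAQR, may lead to different constants and remain to be studied.

## Supplementary Materials

Put $L=\log n$ and $r=n^{-1/4}L$. For $\beta\in\mathbb R^d$, let
$$\delta=\beta-\beta^*,\qquad\theta=(\delta^\top,(B^\top\delta-\varphi)^\top)^\top,$$
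so that $Y-X^\top\beta=\varepsilon-Z^\top\theta$. With $J=\mathbb E\{g(0\mid Z)ZZ^\top\}$,
$$R(\beta)=\mathbb E\int_0^{Z^\top\theta}\{\mathbb P(\varepsilon\le v\mid Z)-\tau\}\,dv=\tfrac12\theta^\top J\theta+O(\|\theta\|_2^3).\tag{S.1}$$

Call a solution $(\lambda,\widehat\beta_\lambda)$ *local* if $\|\theta\|_2\le r$. By (S.1) and convexity, every other solution has $R\gtrsim r^2=L^2/\sqrt n$. A local solution has $\|\delta_S\|_1\le\sqrt s\,r=o(1)$, and hence
$$B^\top\delta_{S^c}=\varphi+o(1),\qquad\|\delta_{S^c}\|_1\ge\|\varphi\|_\infty-o(1).\tag{S.2}$$
By the Cauchy–Schwarz inequality, any $o(\sqrt n/L^2)$ of its coordinates contribute $o(1)$ to $\|\delta\|_1$.

Write $J=g_0(I+\Gamma)$. The variables $Z_jZ_k-\mathbb I(j=k)$, $j\le k$, are orthogonal and have bounded second moments. Bessel's inequality, applied to the bounded variable $g(0\mid Z)$, and the bound $J\succeq\underline gI$ give
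$$\|\Gamma\|_F\le C,\qquad I+\Gamma\succeq cI.\tag{S.3}$$

Let $\psi$ be the right derivative of $\ell_h$, and let $\psi_0(t)=\tau-\mathbb I(t<0)$. For a solution, let $\widehat\psi_i\in\partial\ell_h(\varepsilon_i-Z_i^\top\theta)$ be the subgradients in its optimality conditions. Define
$$\Lambda=\frac\lambda a,\qquad y=\frac{g_0\theta}a,\qquad z=\frac1{na}\sum_iZ_i\psi_0(\varepsilon_i),\qquad\mu=\frac1{na}\sum_if_i\widehat\psi_i .$$
Define $w$ and $\zeta$ by
$$\frac1{na}\sum_iZ_i\widehat\psi_i=z-w,\qquad w=(I+\Gamma)y-\zeta .$$
The optimality conditions and the definition of $\mu$ read
$$z_j+b_j^\top\mu-w_j\in\Lambda\,\partial|\widehat\beta_{\lambda,j}|\quad(j\le d),\qquad\mu_k=z_{d+k}-w_{d+k}\quad(k\le M).\tag{S.4}$$
A local solution has $\|y\|_2^2\lesssim\sqrt nL^2$.

Almost surely, every solution has at most $n$ nonzero coordinates. Otherwise $n+1$ signed columns of the design would lie in the hyperplane $\{v\in\mathbb R^n:v^\top\widehat\psi=n\lambda\}$. This has probability zero, because the columns are independent and have densities given the factors and $B$. Thus $\theta$ is $m$-sparse for
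$$m=N_\lambda+s+M+\lceil\sqrt n\rceil\le2n .$$

We use three standard facts.

**(F1)** A $p\times q$ matrix with independent centered entries of bounded sub-Gaussian norm has operator norm at most $C(\sqrt p+\sqrt q+v)$ with probability at least $1-2e^{-v^2}$ (Vershynin, 2018, Theorem 4.4.5). By a union bound, with high probability every $p\times q$ submatrix of $(Z_{ij})$ has norm $\lesssim\sqrt{(p+q)L}$, for all $p,q$.

**(F2)** Consider a sum of $n$ independent centered variables with bounded sub-Gaussian norms and total variance of order $n$. Its standardized tail at $t\in[0,n^{1/6}]$ is $\bar\Phi(t)\{1+O((1+t^3)/\sqrt n)\}$ (Saulis and Statulevičius, 1991, Chapter 3).

The signs $\psi_0(\varepsilon_i)$ are independent of the $Z_i$ and of $B$. Given the signs, $z_1,\dots,z_d$ are i.i.d. with variance $1+O_{\mathbb P}(n^{-1/2})$. Hence, with high probability,
$$\mathbb P(\pm z_j>t\mid\text{signs})=\bar\Phi(t)\{1+O(n^{-1/3})\}\quad\text{for all }t\le L,\qquad\|z\|_\infty\le L .$$

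**(F3)** The normal hazard rate at $t$ lies between $t_+$ and $1+t_+$. Thus, for $v\ge0$,
$$e^{-v(1+t_++v)}\le\bar\Phi(t+v)/\bar\Phi(t)\le e^{-vt_+}.$$

### S1 Proof of Theorem 1

We condition on $B$ and begin with three lemmas.

**Lemma 1.** *With high probability, every local solution satisfies $\|\zeta\|_{(m)}\le n^{-1/40}\sqrt m$.*

*Proof.* Put $\widehat e_i=\widehat\psi_i-\psi_0(\varepsilon_i)$, so that $a\zeta=n^{-1}\sum_iZ_i\widehat e_i+J\theta$. Assumption 3 gives
$$\mathbb E\{\psi(\varepsilon-t)\mid Z\}=-g(0\mid Z)t+O(t^2+h^2),\qquad\mathbb E\{|\psi(\varepsilon-t)-\psi_0(\varepsilon)|\mid Z\}\lesssim|t|+h.\tag{S.5}$$

*First suppose $m\le n^{9/10}$.* In each coordinate subspace of dimension at most $m$, take an $n^{-3}$-net of the ball of radius $r$ and a $1/2$-net of the unit sphere. There are $e^{O(mL)}$ points in total.

For points $\theta'$ and $q$ of these two nets, let $e_i=\psi(\varepsilon_i-Z_i^\top\theta')-\psi_0(\varepsilon_i)$. Since $|e_i|\le1$, (S.5) gives $\mathbb E|q^\top Z_ie_i|^k\le C^kk!\,(r+h)$ for $k\ge2$. It also gives $\|\mathbb EZ_ie_i+J\theta'\|_2\lesssim r^2+h^2$. Bernstein's inequality and a union bound, including one over $m$, yield
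$$\Big\|\frac1n\sum_iZ_ie_i+J\theta'\Big\|_{(m)}\lesssim\sqrt{\frac{(r+h)mL}n}+\frac{mL}n+r^2+h^2 .$$

Let $\theta'$ be the net point that approximates $\theta$. By (F1), $|Z_i^\top(\theta-\theta')|<n^{-2}$. Monotonicity of $\psi$ then gives
$$|\widehat e_i-e_i|\le\omega_i:=\psi(\varepsilon_i-Z_i^\top\theta'+n^{-2})-\psi(\varepsilon_i-Z_i^\top\theta'-n^{-2}).$$
Here $0\le\omega_i\le1$ and $\mathbb E\omega_i\lesssim n^{-2}$. Chernoff's bound gives $\sum_i\omega_i\lesssim mL$ at all net points.

For an $m$-sparse unit vector $q$, the sum $\sum_i\omega_i|Z_i^\top q|$ is therefore at most the sum of the $O(mL)$ largest values of $|Z_i^\top q|$. By (F1) this is $O(mL^{3/2})$. Combining these bounds with $m\ge\sqrt n$, we obtain
$$\|\zeta\|_{(m)}\lesssim\sqrt m\,(n^{-1/12}L^{1/2}+n^{-1/20}L^{3/2}).$$

*Now suppose $m>n^{9/10}$.* By (F1), $\sum_i(Z_i^\top\theta)^2\lesssim nLr^2$. So only $O(n^{5/6}L^3)$ observations have $|Z_i^\top\theta|\ge n^{-1/6}$. The others satisfy
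$$|\widehat e_i|\le\sum_\pm|\psi(\varepsilon_i\pm n^{-1/6})-\psi_0(\varepsilon_i)|,$$
and the right side has mean $O(n^{-1/6})$. By Markov's inequality, $\sum_i\widehat e_i^2\lesssim n^{5/6}L^3$ uniformly, with high probability. Another use of (F1) gives
$$\|\zeta\|_{(m)}\lesssim n^{5/12}L^2\le n^{-1/30}L^2\sqrt m.\qquad\blacksquare$$

Let $\Gamma_1$ be a best approximation of $\Gamma$ of rank at most $n^{1/3}$. By (S.3), $\|\Gamma-\Gamma_1\|_{\rm op}\lesssim n^{-1/6}$. Let $\mathcal V\subset\mathbb R^d$ be spanned by the columns of $B$ and the first $d$ coordinates of the columns of $\Gamma_1$. This space does not depend on the sample, and its dimension is at most $M+n^{1/3}$.

For $x\in\mathcal V$, $j\in S^c$ and $\sigma=\pm1$, define the *thresholds* $t_{j\sigma}=\Lambda-\sigma x_j$. For an interval $\mathcal I$ and $v\in\mathbb R$, put
$$n_{\mathcal I}(v)=\#\{(j,\sigma):t_{j\sigma}\in\mathcal I,\ \sigma z_j>t_{j\sigma}+v\},\qquad\pi_{\mathcal I}(v)=\sum_{(j,\sigma):\,t_{j\sigma}\in\mathcal I}\bar\Phi(t_{j\sigma}+v).$$

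**Lemma 2.** *With high probability, simultaneously for all $x\in\mathcal V$, $\Lambda$, $v$ and $\mathcal I$,*
$$|n_{\mathcal I}(v)-\pi_{\mathcal I}(v)|\le n^{-1/20}\{\pi_{\mathcal I}(v)+\sqrt n\}.$$

*Proof.* Condition on the signs. Round the numbers $t_{j\sigma}+v$ up, and also down, to the grid $([-L,L]\cap n^{-1}\mathbb Z)\cup\{\pm\infty\}$. The two resulting counts bracket $n_{\mathcal I}(v)$.

The rounded values and the memberships in $\mathcal I$ are determined by the signs of $O(dnL)$ affine functions of at most $\dim\mathcal V+4$ parameters. Since $q$ affine functions on $\mathbb R^k$ have at most $(2q+1)^k$ sign patterns, there are $\exp\{O(n^{1/3}L)\}$ possibilities.

For each possibility, the count is a sum over $j$ of independent variables in $[0,2]$. By (F2) and (F3), its mean is $p=\{1+O(n^{-1/3})\}\pi_{\mathcal I}(v)+O(1)$. Bernstein's inequality and a union bound limit all deviations to
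$$C\big(\sqrt{pn^{1/3}L}+n^{1/3}L\big)\lesssim n^{-1/12}L\,(p+\sqrt n).\qquad\blacksquare$$

Call $x\in\mathcal V$ *admissible* for a local solution if, for a fixed $c>0$,
$$\|B\mu-(\Gamma y)_{1:d}-x\|_2\le n^{1/4-c}.$$
The choice $x=B\mu-(\Gamma_1y)_{1:d}$ is always admissible. Call $j\in S^c$ *false* if $y_j\ne0$. For a false $j$, put $\sigma_j=\operatorname{sign}(y_j)$ and $t_j=t_{j\sigma_j}$. Let $G_{\mathcal I}$ be the set of false $j$ with $t_j\in\mathcal I$.

**Lemma 3.** *With high probability, the following hold for every local solution and every admissible $x$.*

*(i) We have $m\lesssim\sqrt nL^3$ and $\|\zeta\|_{(m)}\le n^{1/4-c}$. Only $O(n^{1/2-c})$ coordinates have $|\zeta_j|>1/2$.*

*(ii) Uniformly in $\mathcal I$ and $v\ge0$,*
$$\#\{j\in G_{\mathcal I}:|y_j|>v\}=\pi_{\mathcal I}(v)+O(n^{1/2-c}).$$

*(iii) All but $O(n^{1/2-c})$ false coordinates satisfy $|z_j|\ge t_j-1$.*

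*Proof.* By (S.4) and Lemma 1, for $j\in S^c$,
$$y_j=\operatorname{sign}(z_j+x_j+\xi_j)\,(|z_j+x_j+\xi_j|-\Lambda)_+,\qquad\|\xi\|_{(m)}\le2n^{-c_1}\sqrt m,\tag{S.6}$$
with a constant $c_1>0$. Put $\vartheta=n^{-c_1/2}$. At most $4n^{-c_1}m$ coordinates have $|\xi_j|>\vartheta$. Apart from these, the count in (ii) lies between $n_{\mathcal I}(v+\vartheta)$ and $n_{\mathcal I}(v-\vartheta)$.

By (F3), $\pi_{\mathcal I}(v\pm\vartheta)=\{1+O(\vartheta L)\}\pi_{\mathcal I}(v)+O(1)$, because the terms with argument above $L$ sum to $o(1)$. By Lemma 2, the error in (ii) is at most $n^{-c}\{\pi_{\mathcal I}(v)+m\}$. Taking $\mathcal I=\mathbb R$ and $v=0$ shows that $\pi_{\mathbb R}(0)\le2m$. So the error is always $O(n^{-c}m)$.

Thresholds above $C\sqrt L$ contribute at most one to $\pi_{\mathbb R}(0)$ when $C$ is large. Hence (F3) gives $\pi_{\mathbb R}(L^{-1/2})\ge c\,\pi_{\mathbb R}(0)-1$. At least $cN_\lambda-o(m)$ coordinates of $y$ therefore exceed $L^{-1/2}$ in absolute value. Since $\|y\|_2^2\lesssim\sqrt nL^2$, we get $m\lesssim\sqrt nL^3$.

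This proves (ii), and the rest of (i) follows from Lemma 1. Part (iii) holds because (S.6) gives $\sigma_jz_j>t_j-|\xi_j|$ for every false $j$. $\blacksquare$

We next integrate (ii). Since $\sum_j(|y_j|-L^4)_+\le\|y\|_2^2/L^4$,
$$\sum_{j\in G_{\mathcal I}}|y_j|=\int_0^{L^4}\pi_{\mathcal I}(v)\,dv+O(\sqrt n/L^2),\tag{S.7}$$
$$\sum_{j\in G_{\mathcal I}}\min(y_j^2,L^8)=\int_0^{L^4}2v\,\pi_{\mathcal I}(v)\,dv+O(n^{1/2-c}).\tag{S.8}$$

**Proof of Theorem 1.** It suffices to consider local solutions. Take any admissible $x$, and note that $t_*\asymp\sqrt L$.

*Step I: Comparing the two integrals.* Let $t\le H$ with $H\to\infty$. By (F3), the function $e^{(H+2)v}\bar\Phi(t+v)$ is nondecreasing on $[0,1]$. The density proportional to $\bar\Phi(t+v)$ on $[0,1]$ thus has mean at least that of the density proportional to $e^{-(H+2)v}$, which is $\{1+o(1)\}/H$. Values $v>1$ only increase the mean. Hence, uniformly in $t\le H$,
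$$\int_0^{L^4}2v\,\bar\Phi(t+v)\,dv\ge\frac{2-o(1)}H\int_0^{L^4}\bar\Phi(t+v)\,dv.\tag{S.9}$$

*Step II: Splitting the thresholds.* Let
$$\mathcal I_1=(-\infty,\sqrt{t_*}],\qquad\mathcal I_2=(\sqrt{t_*},t_*],\qquad\mathcal I_3=(t_*,\infty),\qquad V_k=\sum_{j\in G_{\mathcal I_k}}|y_j|.$$
Since $de^{-t_*^2/2}=\sqrt n$, (S.7) gives $V_3\lesssim\sqrt n/t_*^2$. By (S.2),
$$V_1+V_2\ge\{1-o(1)\}\,g_0\|\varphi\|_\infty/a.\tag{S.10}$$

*Step III: Removing the heteroscedasticity.* Let $A=\{j\in S^c:|z_j|\ge\sqrt{t_*}-1\}$. By (S.3) and Chebyshev's inequality, the columns of $\Gamma$ indexed by $A$ satisfy $\mathbb E\|\Gamma_{\cdot A}\|_F^2\to0$. For $G=G_{\mathcal I_2}\cap A$, it follows that
$$y^\top(I+\Gamma)y\ge\|y_G\|_2^2+c\|y-y_G\|_2^2-o_{\mathbb P}(1)\|y\|_2^2 .$$
The last term can be absorbed into the first two. Lemma 3(iii) and (S.7)–(S.9) give
$$\|y_G\|_2^2\ge\frac{\{2-o(1)\}V_2}{t_*}-o\Big(\frac{\sqrt n}{t_*}\Big),\qquad\|y-y_G\|_2^2\ge\frac{V_1}{\sqrt{t_*}}-o\Big(\frac{\sqrt n}{t_*}\Big).$$
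Together with (S.10), these yield
$$y^\top(I+\Gamma)y\ge\{2-o_{\mathbb P}(1)\}\frac{g_0\|\varphi\|_\infty}{at_*}.$$
By (S.1), $R=\{1+o(1)\}\,a^2y^\top(I+\Gamma)y/(2g_0)$, which proves the theorem. $\blacksquare$

### S2 Proof of Theorem 2

Assume without loss of generality that $|\varphi_1|=\|\varphi\|_\infty$. Given the signs, the pairs $(b_j,z_j)$, $j\in S^c$, are i.i.d. from a product law $P$. We use the relative deviation inequalities for classes of bounded VC dimension (Boucheron et al., 2005, Theorem 5.1). They imply that, with high probability,
$$\tfrac12|S^c|P(Q)-CL\le\#\{j\in S^c:(b_j,z_j)\in Q\}\le2|S^c|P(Q)+CL\tag{S.11}$$
for all intersections $Q$ of at most $2M+2$ half-spaces. Let $\operatorname{vol}$ denote the uniform probability on $[-1,1]^M$.

**Lemma 4.** *With high probability, every local solution has the following properties.*

*(i) If $b^\top\mu\ge\Lambda-v$ on a box $Q\subset[-1,1]^M$ and $v\le L-1$, then*
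$$d\operatorname{vol}(Q)\,\bar\Phi(v+1)\lesssim\sqrt nL^2 .$$

*(ii) There is a set $G_0$ of false coordinates with $B^\top\delta_{G_0}=\varphi+o(1)$, such that $|\sigma_jb_j^\top\mu-\Lambda|\le L^3$ for all $j\in G_0$.*

*Proof.* For $H\ge1$, Lemma 3(i) and the bound on $\|y\|_2$ show that only $O(\sqrt nL^2/H^2+n^{1/2-c})$ coordinates have $|w_j|>H$.

If $b_j\in Q$ and $z_j>v+1$, then (S.4) forces $w_j>1$. Part (i) follows from (S.11) and (F2).

For (ii), let $G_0$ consist of the false $j$ with $|w_j|\le L^3/2$. This omits $O(\sqrt n/L^4)$ false coordinates, which contribute $o(1)$ to $\|\delta\|_1$. Now apply (S.2), (S.4) and $\|z\|_\infty\le L$. $\blacksquare$

**Lemma 5.** *With high probability, every solution at $\lambda_1=L/\sqrt n$ is local.*

*Proof.* Let $\alpha_j=3b_j^\top\varphi/|S^c|$ on $S^c$ and $\alpha_S=0$. Then $\|\alpha\|_1\le3\|\varphi\|_1$. At $\delta=\alpha$ we have $\|\theta\|_2^2=O_{\mathbb P}(1/d)=o_{\mathbb P}(\lambda_1)$. Consider the convex set
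$$\mathcal T=\{\delta:\|\delta\|_1\le3\|\varphi\|_1+1,\ \|\theta\|_2\le r\}.$$

By symmetrization and contraction, the empirical loss difference between $\delta$ and $\alpha$ deviates from its mean by $O_{\mathbb P}(\sqrt{L/n})=o_{\mathbb P}(\lambda_1)$, uniformly on $\mathcal T$. By (S.5), the population loss on $\mathcal T$, measured from $\theta=0$, is $\tfrac12\theta^\top J\theta+O(r^3+h^2r)$. This remainder is $o(\lambda_1)$. Finally,
$$\|\beta^*+\delta\|_1-\|\beta^*+\alpha\|_1\ge\|\delta\|_1-2\sqrt s\,r-\|\alpha\|_1 .$$

Thus any $\delta\in\mathcal T$ whose objective value is at most that of $\alpha$ satisfies
$$c\|\theta\|_2^2+\lambda_1\|\delta\|_1\le\lambda_1\{3\|\varphi\|_1+o_{\mathbb P}(1)\}.$$
Since $\lambda_1=o(r^2)$, such a point is interior to $\mathcal T$. By convexity, no minimizer lies outside $\mathcal T$. $\blacksquare$

**Proof of Theorem 2.** Decreasing $\eta$ enlarges the range (1), so we may assume that it contains $\lambda_1$. On this range,
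$$\sqrt{2\eta L}\le t_\lambda\le t_*\le\frac\Lambda{1+\eta},\qquad\frac d\Lambda\asymp\sqrt n\,e^{t_\lambda^2/2}\ge n^{1/2+\eta},\qquad\sqrt s\,\Lambda\lesssim n^{1/4-\eta}.\tag{S.12}$$
Steps I–IV prove the assertions for local solutions. Step V shows that all solutions in the range are local.

*Step I: Locating the smallest threshold.* Let $\varsigma_k$ be the sign of $\mu_k$, taken as $1$ if $\mu_k=0$. If $\|\mu\|_1>2\Lambda$, then $b^\top\mu\ge\Lambda$ on the box $\{\varsigma_kb_k\ge1/2\text{ for all }k\}$. This contradicts Lemma 4(i). Hence $\|\mu\|_1\le2\Lambda$.

Put $\bar b=B^\top\delta_{G_0}/\|\delta_{G_0}\|_1$. This point lies in the cube and satisfies $\bar b^\top\mu\ge\Lambda-L^3$. Since $|\varphi_1|$ is the unique maximum, there is a constant $c_2>0$ with $|\bar b_k|\le1-2c_2$ for $k\ge2$. On the box
$$\{\varsigma_1b_1\ge1-1/\Lambda,\quad\varsigma_kb_k\ge1-c_2\ \ (k\ge2)\}$$
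we therefore have $b^\top\mu\ge\Lambda-L^3-2+c_2\sum_{k\ge2}|\mu_k|$. This box has volume of order $1/\Lambda$. By Lemma 4(i) and (S.12), the right side must be smaller than $\Lambda$. Thus
$$\sum_{k\ge2}|\mu_k|\lesssim L^3.\tag{S.13}$$

Let $T=\Lambda-\|\mu\|_1$. Replace $c_2$ by $L^{-3}$ in the last box. On the new box, $b^\top\mu\ge\Lambda-T-C$. If $T\le t_\lambda$, Lemma 4(i) and (S.12) give $\bar\Phi(T+C+1)\le L^Ce^{-t_\lambda^2/2}$. In every case,
$$T\ge\{1-o(1)\}t_\lambda.\tag{S.14}$$
In particular, $\|\mu\|_1\le\Lambda$.

*Step II: The vector $B\mu$ is admissible.* Now let $A=\{j\in S^c:|z_j|\ge\sqrt{\eta L}\}$ and $y'=y-y_A$. By (S.3), (F2) and Markov's inequality, $\|\Gamma_{\cdot A}\|_F\le n^{-\eta/8}$ with high probability.

For $j\in S^c\setminus A$, (S.14) gives $|z_j+b_j^\top\mu|\le\Lambda$. Then (S.4) implies $y_jw_j\le0$. For $j\in S$ and for the last $M$ coordinates, (S.4) gives $|w_j|\le2\Lambda+L$. Therefore
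$$\begin{aligned}c\|y'\|_2^2&\le y'^\top(I+\Gamma)y'=y'^\top(w+\zeta-\Gamma y_A)\\&\le\|y'\|_2\big\{\sqrt{s+M}\,(2\Lambda+L)+\|\zeta\|_{(m)}+n^{-\eta/8}\|y\|_2\big\}.\end{aligned}$$
By (S.12) and Lemma 3(i),
$$\|y'\|_2+\|\Gamma y\|_2\le n^{1/4-c}.\tag{S.15}$$
We may thus take $x=B\mu$ in Lemma 3, and we do so from now on.

*Step III: The exponential law.* Fix $\kappa\in(0,\eta/2)$, and let $\mathcal I=[(1-\kappa)t_\lambda,(1+\kappa)t_\lambda]$. By (S.14), no threshold lies below $\mathcal I$ when $n$ is large.

If $t_{j\sigma}\le L$, then (S.13) and $|\mu_1|\le\Lambda$ imply $|b_{j1}|\ge1-CL^3/\Lambda$. By (S.11), there are $O(dL^3/\Lambda)$ such pairs. The thresholds above $\mathcal I$ therefore contribute at most
$$C\frac{dL^3}\Lambda e^{-(1+\kappa)^2t_\lambda^2/2}+2d\,\bar\Phi(L)=O(n^{1/2-c})$$
to $\pi_{\mathbb R}(0)$, where $c$ now depends on $\kappa$. By Lemma 3(ii), all but $O(n^{1/2-c})$ false coordinates belong to $G_{\mathcal I}$, and $\pi_{\mathcal I}(0)=N_\lambda+O(n^{1/2-c})$.

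Applying (F3), we obtain, up to additive errors $O(n^{1/2-c})$,
$$N_\lambda e^{-v\{(1+\kappa)t_\lambda+1+v\}}\le\#\{j\in S^c:|y_j|>v\}\le N_\lambda e^{-v(1-\kappa)t_\lambda}.\tag{S.16}$$

Since $|x_j|\le\Lambda$, (S.6) gives $|y_j|\le L+|\xi_j|$. Hence the false coordinates above $L^4$ contribute at most $4\|\xi\|_{(m)}^2=O(n^{1/2-c})$ to $\|y\|_2^2$. Integrating (S.16) as in (S.7) and (S.8), we get
$$\|y_{S^c}\|_1=\{1+O(\kappa)\}\frac{N_\lambda}{t_\lambda}+o(\sqrt n),\qquad\|y_{S^c}\|_2^2=\{2+O(\kappa)\}\frac{N_\lambda}{t_\lambda^2}+O(n^{1/2-c}).\tag{S.17}$$

*Step IV: The total mass.* The coordinates outside $G_{\mathcal I}$ contribute $o(1)$ to $\|\delta\|_1$. On $G_{\mathcal I}$ we have $\sigma_jb_j^\top\mu\ge\Lambda-(1+\kappa)t_\lambda$. Also $\|\mu\|_1\le\Lambda-(1-\kappa)t_\lambda$. Hence
$$\{\Lambda-(1+\kappa)t_\lambda\}\|\delta_{G_{\mathcal I}}\|_1\le\mu^\top B^\top\delta_{G_{\mathcal I}}\le\{\Lambda-(1-\kappa)t_\lambda\}\{\|\varphi\|_\infty+o(1)\}.$$
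Because $\Lambda\ge(1+\eta)t_\lambda$, this gives $\|\delta\|_1\le(1+4\kappa/\eta)\|\varphi\|_\infty+o(1)$.

Since $\kappa$ is arbitrary, (S.2) and (S.17) yield
$$\|\delta\|_1\sim\|\varphi\|_\infty,\qquad N_\lambda\sim\frac{g_0t_\lambda\|\varphi\|_\infty}a,\qquad\|y_{S^c}\|_2^2\sim\frac{2g_0\|\varphi\|_\infty}{at_\lambda}.$$
By (S.15), both $\|y\|_2^2$ and $y^\top(I+\Gamma)y$ are asymptotic to $\|y_{S^c}\|_2^2$. Rescaling and (S.1) give the formulas for the squared error and the risk. The exponential law follows from (S.16).

*Step V: All solutions are local.* We have shown that, with high probability, every local solution in the range (1) has $\|\theta\|_2^2\lesssim(nL)^{-1/2}=o(r^2)$. So no solution in this range has $\|\theta\|_2\in(r/2,r]$.

The set of solutions $(\lambda,\widehat\beta_\lambda)$ with $\lambda$ in (1) is compact. It projects onto an interval and has convex fibers, so it is connected. By Lemma 5 it contains a local solution. Since $\|\theta\|_2$ is continuous on this set, all its members are local. $\blacksquare$

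### S3 Proof of Theorem 3

It suffices to show that, with high probability, no solution in either range is local. Suppose that one is.

*Small penalties.* Take an admissible $x$. For each $j\in S^c$, one of the two thresholds $t_{j\sigma}$ is at most $\Lambda\le(1-\eta)t_*$. Thus
$$\pi_{\mathbb R}(0)\ge|S^c|\,\bar\Phi((1-\eta)t_*)\ge n^{1/2+c},$$
which contradicts Lemma 3(i) and (ii).

*Large penalties.* Here $\Lambda\gtrsim n^\eta\min(n^{1/4},d/\sqrt n)$. The set $G_0$ of Lemma 4 is nonempty, so $\|\mu\|_1\ge\Lambda-L^3\ge\Lambda/2$. The second part of (S.4) gives $\|\mu\|_1\lesssim n^{1/4}L$. We must therefore have $\Lambda\gtrsim n^\eta d/\sqrt n$.

The loadings indexed by $G_0$ lie in the two slabs $\{b:|\pm b^\top\mu-\Lambda|\le L^3\}$, which have volume $O(L^3/\Lambda)$. By (S.11), $|G_0|\lesssim n^{1/2-\eta}L^3+L$. Then $\|\delta_{G_0}\|_1\le|G_0|^{1/2}r\to0$, which contradicts $B^\top\delta_{G_0}=\varphi+o(1)$. $\blacksquare$
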